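# Sharp limits of the LAR-RIC$_c$ procedure for high-dimensional data

Claude

*Autonomous unpublished manuscript*

## Summary

The LAR-RIC$_c$ procedure of Zhang and Shen (2010) chooses a model on the LASSO path by penalizing the $L_1$ norm of the estimate divided by the tuning parameter. It was proposed for $p$ predictors and $n$ observations with $\log p=o(\sqrt n)$. We determine how much of this range it can cover, assuming Gaussian errors of known variance and a fixed true model with fixed coefficients. Over nondegenerate designs satisfying the irrepresentable condition with a given margin, we find the exact leading constant of the smallest consistent penalization coefficient. The published coefficient breaks down in the worst case at an explicit power of $n$ between $\sqrt n$ and $n$. For independent Gaussian predictors it breaks down at an explicit constant times $n(\log n)^5$. Beyond these limits the procedure misses the true model with probability tending to one, although that model is on the path. The main tool is a sharp bound on the amount of noise fitted by LASSO under arbitrary correlation.

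**Keywords:** Model selection; information criterion; LASSO path; irrepresentable condition; phase transition

## 1 Introduction

When predictors are numerous, a model is often chosen from the short list produced by LASSO (Tibshirani, 1996). Under the irrepresentable condition this list contains the smallest true model $M_0$ with probability tending to one (Zhao and Yu, 2006). The remaining task is to recognize it.

Let $\hat\beta(\lambda)$ minimize $\|\mathbf Y-\mathbf X\beta\|^2+\lambda\|\beta\|_1$, where the columns of $\mathbf X$ are centered and have squared length $n$. Zhang and Shen (2010) compute this path by least angle regression (LAR, Efron et al., 2004) and minimize

$$\|\mathbf Y-\mathbf X\hat\beta(\lambda)\|^2+\kappa\sigma^2\,\frac{2n\|\hat\beta(\lambda)\|_1}{\lambda}\tag{1}$$

over its steps. Their LAR-RIC$_c$ procedure uses $\kappa=2\log p+2\log\log p$. They state that it finds $M_0$ whenever LAR does, and their Theorem 2 asserts consistency for $\log p=o(\sqrt n)$ under six assumptions.

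The fifth assumption is severe. It requires $2n\|\hat\beta\|_1/\lambda$ to increase by order $n$ in the step that follows $M_0$. For a well-conditioned design, that step must then end at $\lambda=O_P(1)$, whereas the inner product of a predictor with the noise has order $\sqrt n$. Two questions arise once this assumption is removed.

1. *How many predictors can LAR-RIC$_c$ handle?*
2. *How large must $\kappa$ be for (1) to be consistent?*

Related work concerns penalties on the number of predictors. Zou et al. (2007) combine such a penalty with the LASSO fit. Chen and Chen (2008), Kim et al. (2012) and Fan and Tang (2013) give sufficient conditions for consistency in high dimension. These results do not apply to (1), whose penalty depends on the size of the coefficients. The role of the level $\{2\log(p/k)\}^{1/2}$, at which about $k$ noise variables enter the path, is known from the prediction theory of LASSO; see Bellec (2018). We know of no earlier necessary condition for consistency of (1).

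This article answers both questions with matching upper and lower bounds, in the Gaussian setting of Zhang and Shen with a fixed true model. Section 2 gives the noise bound and the critical penalization coefficient. Section 3 presents a least favorable design and the exact threshold for independent Gaussian predictors. Section 4 summarizes, and Section 5 contains the proofs.

## 2 Consistent model selection on the LASSO path

Let $\mathbf Y=\mathbf X\beta^0+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$, $\sigma$ is known, and $\beta^0$ has support $M_0$. Predictors outside $M_0$ are called redundant. Let $y$ be the centered version of $\mathbf Y/\sigma$, and let $X=\mathbf X/\sqrt n$, with unit columns $x_j$. With $b=\sqrt n\beta/\sigma$ and $t=\lambda/(2\sigma\sqrt n)$, the LASSO estimate $b(t)$ minimizes $\frac12\|y-Xb\|^2+t\|b\|_1$. Criterion (1) is equivalent to

$$C(t)=R(t)+\kappa N(t)/t,\qquad R(t)=\|y-Xb(t)\|^2,\quad N(t)=\|b(t)\|_1.\tag{2}$$

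The path $b(t)$ is continuous and piecewise linear, as computed by LAR with the LASSO modification. A *knot* is a value $t>0$ at which a step ends, and its model is the active set during that step. The selected model $\hat M$ is that of a knot minimizing (2). Consistency means $P(\hat M=M_0)\to1$.

Let $X_0$ and $X_1$ contain the true and the redundant columns. Let $G=X_0'X_0$, let $\varsigma$ be the sign vector of the true coefficients, and put $v=X_0G^{-1}\varsigma$. Note that $\|v\|\ge1$. Let $Q$ project onto the centered vectors orthogonal to $X_0$. Write $\ell=\log p$. For constants $0<a<1$ and $q\ge1$, we assume that:

1. $\sigma$, $s=|M_0|\ge1$ and the true coefficients are fixed, $p\to\infty$, and $\ell=o(\sqrt n)$;
2. the smallest eigenvalue of $G$ and $\max_{j\notin M_0}\|Qx_j\|$ are bounded away from zero;
3. $\|v\|^2\le q$ and $\max_{j\notin M_0}|x_j'v|\le a$.

The last inequality is the irrepresentable condition. Let $\mathcal D(a,q)$ denote the class of sequences of regression problems satisfying Assumptions 1–3. No further restriction is placed on the correlations among redundant predictors.

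### 2.1 Motivation

Within a step, $R'(t)=-2tN'(t)$, and so

$$C'(t)=(2t-\kappa/t)\,|N'(t)|-\kappa N(t)/t^2.$$

For $t>\sqrt{\kappa/2}$ the first term favors lowering $t$. With the published coefficient, $\sqrt{\kappa/2}$ is about $\sqrt\ell$, well below the level $\sqrt{2\ell}$ at which independent noise variables begin to enter. Between these levels only the second term protects $M_0$, and the true coefficients contribute order $\sqrt n$ to it.

We must therefore know how quickly LASSO can absorb noise after the first redundant variable enters. The next theorem shows that no correlation structure is faster, in exponent, than the orthogonal one.

**THEOREM 1** *Let $z$ be a standard normal vector and $T(z)=\max_j|d_j'z|$, where there are at most $p$ vectors $d_j$, each of length at most a constant $L$. Suppose that $ET(z)/\sqrt{2\log p}\to\Lambda>0$ as $p\to\infty$. Then for fixed $0<\zeta<\vartheta<1$,*

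$$\operatorname{dist}^2\Big(z,\ \{r:T(r)\le\vartheta\Lambda\sqrt{2\log p}\}\Big)=O_P\big(p^{1-\zeta^2}\big).$$

This distance is the length of the LASSO fit to pure noise, when the tuning parameter is asymptotically a fraction $\vartheta$ of the first knot. For orthonormal $d_j$ its square is $p^{1-\vartheta^2+o_P(1)}$, so the exponent cannot be lowered. Šidák's inequality gives such a bound with $L$ in place of $\Lambda$. The content of Theorem 1 is that $\Lambda$ may be much smaller than $L$.

### 2.2 The critical penalization coefficient

In this subsection suppose that $\log p/\log n\to\alpha\in[0,\infty]$. Put

$$\theta=\Big(1-\frac1{2\alpha}\Big)_+^{1/2},\qquad c^*(\theta,a,q)=\frac{4\theta^2(1-a^2/q)}{(1-a)(1-a\theta)}.\tag{3}$$

Since $(1-a^2/q)/(1-a)$ increases with $a$, the function $c^*$ is nondecreasing in both $a$ and $\theta$.

**THEOREM 2** *Let $\kappa=o(\sqrt n)$ and $\kappa/\log p\to c\in(0,\infty]$.*

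*(i) If $c>c^*(\theta,a,q)$, then (2) is consistent for every member of $\mathcal D(a,q)$.*

*(ii) If $c<c^*(\theta,a,q)$, then there is a member of $\mathcal D(a,q)$ for which, with probability tending to one, $M_0$ is on the path and $\hat M$ contains a redundant predictor.*

Taking $c=2$ answers the first question in the worst case.

**COROLLARY 2.1** *Let $\theta_*$ be the positive root of $2\theta^2(1-a^2/q)=(1-a)(1-a\theta)$, and let $\alpha^*=1/(2-2\theta_*^2)\in(1/2,1)$. Then LAR-RIC$_c$ is consistent throughout $\mathcal D(a,q)$ if $\alpha<\alpha^*$, and is not if $\alpha>\alpha^*$.*

If $\theta>0$ and $q>1$, then $c^*\to\infty$ as $a\to1$. Thus no constant multiple of $\log p$ repairs the procedure for all margins.

**COROLLARY 2.2** *Let $\kappa$ be as in Theorem 2. Criterion (2) is consistent on all the classes $\mathcal D(a,q)$ if and only if $\alpha\le1/2$ or $c=\infty$.*

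## 3 Examples

### 3.1 A least favorable design

If $q=1$, take one true predictor. If $q>1$, take any $s\ge2$ true predictors with common correlation $(s/q-1)/(s-1)$. Let all true coefficients equal 1, so that $\|v\|^2=q$. For $j\notin M_0$, put

$$x_j=\frac aq\,v+\Big(1-\frac{a^2}q\Big)^{1/2}w_j,\tag{4}$$

where the $w_j$ are independent and uniform on the unit sphere of the range of $Q$. This design proves Theorem 2(ii). Many redundant predictors, each with a small coefficient, together replace the true ones and fit noise while doing so.

Table 1 lists some critical exponents. For example, with one true predictor whose correlations with the others are at most $1/2$ in absolute value, the limit is $p=n^{2/3}$.

**Table 1.** The exponent $\alpha^*$ of Corollary 2.1.

| | $a=0.25$ | $a=0.5$ | $a=0.9$ |
|---|---|---|---|
| $q=1$ | 0.759 | 0.667 | 0.600 |
| $q=5$ | 0.741 | 0.628 | 0.525 |

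### 3.2 Independent Gaussian predictors

For independent predictors the threshold can be located to within a factor $1+o(1)$. Define

$$p_n^*=\frac{\pi e\,(3-2\sqrt2)}{16}\,\frac{\|\beta^0\|_1^2}{\sigma^2}\,n(\log n)^5.$$

**THEOREM 3** *Let the design have independent standard normal entries before centering and scaling, and be independent of the errors. Let Assumption 1 hold and $\kappa=2\log p+2\log\log p$. Then $M_0$ is on the path with probability tending to one, and:*

*(i) if $\limsup p/p_n^*<1$, then $P(\hat M=M_0)\to1$;*

*(ii) if $\liminf p/p_n^*>1$, then $P(\hat M=M_0)\to0$;*

*(iii) if $\liminf p/p_n^*>1$ and $\limsup\log p/\log n<2$, then $P\{|\hat M|\ge\sqrt p/(5\log p)\}\to1$.*

The selected size thus jumps at $p_n^*$ from $s$ to more than $\sqrt n$. Zhang and Shen recommend an exhaustive search within $\hat M$ as a second stage. In case (iii) that search ranges over at least $2^{\sqrt p/(5\log p)}$ models.

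## 4 Summary

For a fixed true model and Gaussian errors of known variance, (3) is the critical coefficient of criterion (1) over $\mathcal D(a,q)$. The published coefficient is consistent only up to a polynomial number of predictors, even when they are independent. A coefficient with $\log p\ll\kappa\ll\sqrt n$ is consistent on every class.

The results are asymptotic, and the factor $(\log n)^5$ makes $p_n^*$ large at moderate $n$. We have not decided the boundary cases $c=c^*$ and $p\sim p_n^*$. The exhaustive-search criterion RIC$_c$, which counts predictors, is not affected by these lower bounds.

## 5 Technical proofs

We write w.h.p. for "with probability tending to one" and $\bar\Phi$ for the standard normal tail. We use repeatedly that an $L$-Lipschitz function of a standard normal vector has variance at most $L^2$.

### 5.1 Appendix A: Proof of Theorem 1

**LEMMA 1** *Let $S=\{r:\max_j|d_j'r|\le\tau\}$, with $\tau\ge2$ and at most $p$ vectors $d_j$ of length at most 1. For standard normal $z$,*

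$$E\exp\{\operatorname{dist}^2(z,S)/4\}\le\exp(2pe^{-\tau^2/2}),\qquad E\operatorname{dist}^2(z,S)\le8pe^{-\tau^2/2}.$$

*Proof:* The first expectation is at most $1/P(z\in S)$ (Maurey, 1991). By Šidák (1967), $P(z\in S)\ge\prod_jP(|d_j'z|\le\tau)\ge(1-e^{-\tau^2/2})^p$. This gives the first bound, and Jensen's inequality gives the second. ∎

The next lemma is standard. Its use of stochastic integrals goes back to Maurey; see Pisier (1986).

**LEMMA 2** *Let $z$ be standard normal, and let $F$ be a 1-Lipschitz map of its space into itself with $EF(z)=0$. Then $Ef(F(z))\le Ef(z)$ for every convex Lipschitz function $f$.*

*Proof:* Let $W$ be a Brownian motion. Itô's formula for $E\{F(W_1)\mid W_u\}$ gives $F(W_1)=\int_0^1J_u\,dW_u$ with $\|J_u\|_{\rm op}\le1$. Add $\int_0^1(I-J_uJ_u')^{1/2}d\tilde W_u$, where $\tilde W$ is an independent Brownian motion. The sum is standard normal by Lévy's characterization, and the added term has mean zero given $W$. Apply Jensen's inequality. ∎

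*Proof of Theorem 1:* Put $t=\vartheta\Lambda\sqrt{2\ell}$ and $m=\lceil p^{1-\zeta^2}\rceil$. Let $F(z)$ be the projection of $z$ onto $\{T\le t\}$. It suffices to show that the median of $\|z-F(z)\|$ is eventually at most $4\sqrt{m\ell}$. Indeed, this distance is 1-Lipschitz, and the factor $\ell$ is absorbed by increasing $\zeta$ slightly. Suppose the bound fails along a subsequence. Along it,

$$\|z-F(z)\|^2>8m\ell\quad\text{w.h.p.}\tag{5}$$

For a subspace $V$ spanned by at most $m$ of the $d_j$, let

$$S_V=\{r\perp V:\ |d_j'r|\le t\text{ for all }j\text{ with }\operatorname{dist}(d_j,V)\le\Lambda\}.$$

Apply Lemma 1 in $V^\perp$ with $\tau=t/\Lambda$. The component of $z$ in $V$ is independent and contributes a factor at most $2^{m/2}$, so $E\exp\{\operatorname{dist}^2(z,S_V)/4\}\le e^{3m}$. There are at most $(p+1)^m$ such subspaces. Markov's inequality gives

$$\max_V\operatorname{dist}^2(z,S_V)\le8m\ell\quad\text{w.h.p.}\tag{6}$$

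Fix $z$ satisfying (5) and (6). Call $d\in\{\pm d_j\}$ active if $d'F(z)=t$. Then $F(z)$ is also the projection of $z$ onto $\{r:d'r\le t\text{ for all active }d\}$. If all active vectors were within distance $\Lambda$ of one $V$, this set would contain $S_V$, contradicting (5) and (6). We can therefore choose active vectors $d_{(1)},\dots,d_{(m)}$ in turn, each at distance more than $\Lambda$ from the span of its predecessors.

Let $g$ be an independent standard normal vector, and let $u=\Lambda(\sqrt{2\log m}-1)$. Each $d_{(i)}'g$ has conditional variance at least $\Lambda^2$ given its predecessors. Hence

$$P\big(\max_i|d_{(i)}'g|\le u\big)\le\{1-2\bar\Phi(u/\Lambda)\}^m\to0.$$

By symmetry, $\max_id_{(i)}'g>u$ with probability at least $1/3$ for large $p$. This maximum has variance at most $L^2$, so its mean is at least $u-\sqrt3L$. Since $T\ge0$, averaging over $z$ yields

$$ET\big(\zeta F(z)+\sqrt{1-\zeta^2}\,g\big)\ge(1-o(1))\big(\zeta t+\sqrt{1-\zeta^2}\,u\big)=(\zeta\vartheta+1-\zeta^2-o(1))\Lambda\sqrt{2\ell}.$$

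The map $F$ is odd and 1-Lipschitz. By Lemma 2, the left side is at most $ET(\zeta z+\sqrt{1-\zeta^2}g)=(1+o(1))\Lambda\sqrt{2\ell}$. This contradicts $\vartheta>\zeta$. ∎

### 5.2 Appendix B: Proof of Theorem 2

In this appendix Assumptions 1–3 hold, $\kappa=o(\sqrt n)$ and $\liminf\kappa/\ell>0$. A vector $b$ solves LASSO at $t$ if and only if its residual $r$ satisfies $|x_j'r|\le t$ for all $j$, with $x_j'r=t\operatorname{sign}(b_j)$ when $b_j\ne0$. The residual and $N(t)$ are unique, $R$ is nondecreasing, and $N$ is nonincreasing.

The vector $z=Qy$ is standard normal in the range of $Q$. Put

$$B=v'y=\sqrt n\,\|\beta^0\|_1/\sigma+O_P(1),\qquad L=\frac{(1-a^2/q)^{1/2}}{1-a},$$

$$K=\{r\in\operatorname{range}(Q):|x_j'(v+r)|\le1\text{ for }j\notin M_0\},\qquad t_1=\max_{j\notin M_0,\,\pm}\frac{\pm x_j'z}{1\mp x_j'v}.$$

Then $z\in tK$ if and only if $t\ge t_1$. Since $\|Qx_j\|^2\le1-(x_j'v)^2/q$, the vectors $d_j=Qx_j/(1-|x_j'v|)$ have length at most $L$. Consequently

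$$t_1=Et_1+O_P(1),\qquad Et_1\le L\sqrt{2\log(2p)},\qquad1/t_1=O_P(1),\tag{7}$$

the last by Assumption 2. Define $C_0(t)=\|z\|^2+\kappa B/t+\|v\|^2(t^2-\kappa)$. By (7), uniformly in $0<t<t_1$,

$$C_0(t)-C_0(t_1)=(1+o_P(1))\,\kappa B\,(1/t-1/t_1).\tag{8}$$

**LEMMA 3** *The following hold w.h.p.*

*(a) $t_1$ is a knot with model $M_0$, $C(t_1)=C_0(t_1)$, and every larger knot has a larger value of $C$.*

*(b) The model of every smaller knot contains a redundant predictor.*

*(c) $C(t)>C(u)$ whenever $0<t<u\le\min(t_1,\sqrt{\kappa/2})$.*

*Proof:* Let $t_0$ be a sufficiently small constant times $\sqrt n$. W.h.p. $t_1<t_0$, and $G^{-1}(X_0'y-te)$ has signs $\varsigma$ whenever $0\le t\le t_0$ and $\|e\|_\infty\le1$.

On $(t_1,t_0]$ the unique solution is therefore $G^{-1}(X_0'y-t\varsigma)$, with residual $z+tv$ and $L_1$ norm $B-t\|v\|^2$. A solution supported in $M_0$ at $t<t_1$ would have the same form, but its residual violates the optimality conditions. For $t\ge t_0$ we have $C(t)\ge R(t_0)\ge\|z\|^2+t_0^2$, whereas $C_0(t_1)=\|z\|^2+o_P(n)$. This proves (a) and (b).

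For (c), optimality at $u$ gives $R(t)-R(u)\ge-2u\{N(t)-N(u)\}$. Since $N(t)\ge N(u)>0$,

$$C(t)-C(u)>(\kappa/u-2u)\{N(t)-N(u)\}\ge0.\qquad∎$$

Let $z-h(t)$ be the projection of $z$ onto $tK$, and put

$$\delta(t)=\|h(t)\|^2,\qquad H(t)=h(t)'\{z-h(t)\}/t\ge0,\qquad\Gamma(t)=\delta(t)+(2t-\kappa/t)H(t).$$

**LEMMA 4** *(a) The function $\delta$ is convex with subgradient $-2H$. For $0<u<t<t_1$,*

$$H(t)\le\frac{(t_1-t)\,\delta(u)}{(t-u)^2},\qquad\Gamma(t)\le2t_1H(t).\tag{9}$$

*(b) Suppose that the residual at $t$ satisfies $X_0'r=t\varsigma$, and let $\gamma$ contain the redundant coefficients of a solution. Its true coefficients are*

$$G^{-1}(X_0'y-t\varsigma-X_0'X_1\gamma).\tag{10}$$

*Moreover, $h=QX_1\gamma$, $H=\|\gamma\|_1-v'X_1\gamma\ge(1-a)\|\gamma\|_1$, and*

$$N=B-t\|v\|^2+H,\qquad R=\|z\|^2+t^2\|v\|^2-\delta-2tH,\qquad C=C_0-\Gamma.\tag{11}$$

*(c) There is a constant $c_1>0$ such that w.h.p. (b) applies at every $t\le t_1$ with $H(t)\max_{j\notin M_0}\|X_0'x_j\|\le c_1\sqrt n$.*

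*Proof:* By the projection property, $h(t)'r\le uH(t)$ for all $u>0$ and $r\in uK$. Taking $r=z-h(u)$ gives

$$\delta(t)+(t-u)H(t)\le h(t)'h(u)\le\{\delta(t)\delta(u)\}^{1/2}.$$

Bounding the right side by $\{\delta(t)+\delta(u)\}/2$ gives the subgradient inequality. Taking $u=t_1$ gives $\delta(t)\le(t_1-t)H(t)$. Taking $u<t$ gives $(t-u)^2H(t)^2\le\delta(t)\delta(u)$. These two bounds imply (9).

In (b) we have $r=tv+Qr$ and $z-Qr=QX_1\gamma$. The LASSO conditions for the redundant columns are exactly the optimality conditions for $Qr$ to be the projection of $z$ onto $tK$. Hence $tH=\gamma'X_1'(r-tv)=t\|\gamma\|_1-tv'X_1\gamma$. The remaining formulas follow by substitution.

For (c), let $\gamma$ be a vector of signed Lagrange multipliers for the projection. Again $h=QX_1\gamma$ and $\|\gamma\|_1\le H/(1-a)$. For small $c_1$, the vector (10) has signs $\varsigma$. Together with $\gamma$ it solves LASSO, with residual $tv+z-h$. ∎

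**LEMMA 5** *If $u=u_n>0$ and $\delta(u)=o_P(\sqrt{n/\ell})$, then w.h.p. $C(t)>C(t_1)$ for all $t\in[u+1,t_1)$.*

*Proof:* By (9), $H(t)\le(t_1-t)\delta(u)=o_P(\sqrt n)$ uniformly on this interval. Thus (11) holds and $\Gamma(t)\le o_P(\sqrt n)(t_1-t)$. By (7) and (8), $C_0(t)-C_0(t_1)$ is w.h.p. at least a positive constant times $\sqrt n(t_1-t)$. ∎

*Proof of Theorem 2(i):* Passing to subsequences, suppose that $Et_1/\sqrt{2\ell}\to\Lambda\in[0,L]$. If $c>4\Lambda^2$, then $t_1<\sqrt{\kappa/2}$ w.h.p., and Lemma 3 gives consistency. So let $c\le4\Lambda^2$. Then $\Lambda>0$. Also $\theta<1$, because $c^*(1,a,q)=4L^2$. Hence $\ell=O(\log n)$ and $p^{1-\theta^2}\le n^{1/2+o(1)}$.

Apply Theorem 1 to $T(z)=\max_j|d_j'z|=\max\{t_1(z),t_1(-z)\}$. Here $ET=Et_1+O(1)$ and $\{T\le t\}\subset tK$. For every $\vartheta\in(\theta,1)$ we obtain $\delta(\vartheta\Lambda\sqrt{2\ell})=o_P(\sqrt{n/\ell})$. A diagonal argument gives $u_n>0$ with

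$$u_n/\sqrt{2\ell}\to\theta\Lambda,\qquad\delta(u_n)=o_P(\sqrt{n/\ell}).$$

By Lemmas 3 and 5, it remains to prove $C(t)>C(t_1)$ for $\sqrt{\kappa/2}\le t\le u_n+1$.

Put $D(t)=\{\|z\|^2-R(t)\}/2$. We need three bounds on $D$. First, least squares on $M_0$ has residual $z$ and, w.h.p., $L_1$ norm $B$. Comparing it with the LASSO solution gives

$$D(t)\ge t\{N(t)-B\}.\tag{12}$$

Next, if $\|X'r\|_\infty\le u$, then $R(t)/2\ge y'r-\|r\|^2/2-uN(t)$. For $r=\psi v+z-h$, with $h$ in the range of $Q$, this reads

$$D(t)\le uN(t)-\psi B+(\psi^2\|v\|^2+\|h\|^2)/2.\tag{13}$$

The choice $u=\psi=u_n$, $h=h(u_n)$ gives the second bound,

$$D(t)\le u_n\{N(t)-B\}+o_P(B\sqrt\ell).\tag{14}$$

For the third, let $\tau^2=\max\{4,2\log(p/\sqrt n)\}$, so that $\tau/\sqrt{2\ell}\to\theta$. By Lemma 1 there is $h$ with $\|h\|^2=O_P(\sqrt n)$ and $|x_j'(z-h)|\le\tau\|Qx_j\|$ for all $j$. By the Cauchy–Schwarz inequality, $u=(q\psi^2+\tau^2)^{1/2}$ is then admissible in (13). Hence, for all $\psi\ge0$,

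$$D(t)\le(q\psi^2+\tau^2)^{1/2}N(t)-\psi B+q\psi^2/2+o_P(B\sqrt\ell).\tag{15}$$

The remainders in (14) and (15) do not depend on $t$ or $\psi$.

Work on events of probability tending to one on which all the normalized remainders, and $t_1/\sqrt{2\ell}-\Lambda$, tend to zero uniformly. Suppose that, for infinitely many $n$, some sample point in these events and some $t$ in the remaining range satisfy $C(t)\le C(t_1)$.

Since $c>c^*\ge4\theta^2$, we have $\liminf(t-\tau)/\sqrt{2\ell}>0$. Thus (12) and (15) with $\psi=0$ show that $N(t)/B$ is bounded. Also $N(t)\ge N(t_1)=(1-o(1))B$. Along a further subsequence,

$$\frac t{\sqrt{2\ell}}\to\xi\in(0,\theta\Lambda],\qquad\frac{N(t)}B\to\nu\ge1,\qquad\frac{D(t)}{B\sqrt{2\ell}}\to\Delta.$$

In the limit, (12), (14) and (15) become

$$\xi(\nu-1)\le\Delta\le\theta\Lambda(\nu-1),\qquad\Delta\le\inf_{\psi\ge0}\big\{\nu\sqrt{q\psi^2+\theta^2}-\psi\big\}=\theta\sqrt{\nu^2-1/q}.\tag{16}$$

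The inequality $C(t)\le C(t_1)$ becomes $(c/4)(\nu/\xi-1/\Lambda)\le\Delta$. Its left side is positive, so $\nu>1$. Put $w=\Delta/(\nu-1)\in[\xi,\theta\Lambda]$. Then $\nu/\xi-1/\Lambda\ge(\nu-\theta)/w$, and hence

$$c\le4w^2\,\frac{\nu-1}{\nu-\theta}.$$

If $\nu\le1/a$, then $w\le\theta L$ gives $c\le4\theta^2L^2(1-a)/(1-a\theta)=c^*(\theta,a,q)$. If $\nu>1/a$, the last bound in (16) gives $c\le c^*(\theta,1/\nu,q)\le c^*(\theta,a,q)$. Both contradict $c>c^*$. ∎

The random designs require two facts about a uniform unit vector $w$ in dimension $n'=n+O(1)$. First, $Ee^{w'r}\le e^{\|r\|^2/(2n')}$. Second, $w'r$ has density proportional to $(1-u^2/\|r\|^2)_+^{(n'-3)/2}$. Since $\ell=o(\sqrt n)$, the second fact has this consequence.

> **(S)** If $\|r\|^2=n\{1+o(1/\ell)\}$, the density of $w'r$ is $1+o(1)$ times the standard normal density, uniformly for $|u|\le4\sqrt\ell$. It is $O(e^{-u^2/3})$ everywhere.

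Note that $\|z\|^2=n\{1+o_P(1/\ell)\}$.

*Proof of Theorem 2(ii):* Use design (4). Since $0<c<c^*$, we have $\theta>0$ and $\sqrt n=p^{1-\theta^2+o(1)}$. Choose $(1-a)\theta<\vartheta<\vartheta_1<\theta$ with $c<c^*(\vartheta,a,q)$, and put $t^*=\vartheta L\sqrt{2\ell}$. Then $2t^{*2}>\kappa$ for large $n$.

We first bound $\delta(t^*)$ from below. By (S), the number of indices with $w_j'z>\vartheta_1\sqrt{2\ell}$ is $p^{1-\vartheta_1^2+o_P(1)}$. W.h.p. this exceeds $m=\lceil\sqrt n\rceil$. Let $S$ be the sum of the first $m$ such $w_j$. Given $z$ and all $w_j'z$, their components orthogonal to $z$ are independent and centered. Since $\max_j|w_j'z|=O_P(\sqrt\ell)$,

$$\|S\|^2=O_P(m+m^2\ell/n)=O_P(m).$$

The constraints defining $t^*K$ force $w_j'h(t^*)\ge w_j'z-t^*/L$. Thus $S'h(t^*)\ge m(\vartheta_1-\vartheta)\sqrt{2\ell}$. It follows that $m\ell/\delta(t^*)=O_P(1)$, and so

$$\delta(t^*)/\sqrt{n\ell}\to\infty\quad\text{in probability.}\tag{17}$$

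In particular, $t^*<t_1$ w.h.p.

Let $t_2$ be the largest $t<t_1$ at which a true coefficient vanishes, or zero if there is none. By continuity, Lemma 4(b) applies at all positive $t\in[t_2,t_1]$.

We claim that $t_2>t^*$ w.h.p. Lemma 1 with $\tau=\vartheta\sqrt{2\ell}/(1-a)$ gives $h$ with $\|X'(z-h)\|_\infty\le t^*$ and $\|h\|^2=O_P(\sqrt n)$. If $t_2\le t^*$, then (11) and (13), with $\psi=0$ and $u=t=t^*$, give

$$\delta(t^*)\le2t^*B+\|h\|^2=O_P(\sqrt{n\ell}).$$

By (17), this has probability tending to zero. So $t_2>t^*$, and $t_2$ is a knot.

In this design each coordinate of (10) equals $(B-a\sum_j\gamma_j)/s+O_P(\sqrt\ell)$. One coordinate vanishes at $t_2$, so

$$H(t_2)\ge(1-a)\|\gamma\|_1\ge(1-o_P(1))\,B(1-a)/a.$$

Combining this with (7), (8) and (11) yields

$$\begin{aligned}\frac{C(t_2)-C(t_1)}{2B\sqrt{2\ell}}&\le\frac c4\Big(\frac1{\vartheta L}-\frac1L\Big)-\Big(\vartheta L-\frac c{4\vartheta L}\Big)\frac{1-a}a+o_P(1)\\&=\frac{1-a\vartheta}{4a\vartheta L}\{c-c^*(\vartheta,a,q)\}+o_P(1).\end{aligned}$$

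The constant is negative, so Lemma 3 gives the conclusion for the random design. Every realization of (4) satisfies Assumptions 1–3, and Fubini's theorem supplies a deterministic sequence. ∎

*Remark.* The designs in Section 3 satisfy, w.h.p., all the numbered assumptions of Zhang and Shen other than the fifth. Their first and sixth are contained in ours. Their second holds because sets of columns of bounded size are uniformly well conditioned. Their third follows from Lemma 3. For their fourth, the equiangular vectors just before and after $t_1$ have inner product at most $\{q/(q+L^{-2})\}^{1/2}<1$.

### 5.3 Appendix C: Proof of Theorem 3

The columns are now independent and uniform on the sphere of centered unit vectors. We have $G\to I$ in probability and $\max_{j\notin M_0}\|X_0'x_j\|=O_P(\sqrt{\ell/n})$. Hence Assumptions 2 and 3 hold w.h.p., with $q=s+1$ and any fixed $a>0$. The results of Appendix B hold for every sequence of such designs, so they apply here.

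Put $k(t)=2p\bar\Phi(t)$. Then $k(t+u)\le k(t)e^{-tu}$ for $u\ge0$. Also $k(t+w/t)/k(t)\to e^{-w}$ as $t\to\infty$, uniformly for bounded $w$.

Given $X_0$ and $y$, the variables $U_j=x_j'(z+tv)$, $j\notin M_0$, are independent, and w.h.p. (S) applies to them for $0<t\le3\sqrt\ell$. Under Assumption 3, $t_1>t$ exactly when some $|U_j|>t$. For such $t$, therefore,

$$P(t_1>t)\to1\ \text{ if }k(t)\to\infty,\qquad P(t_1>t)\to0\ \text{ if }k(t)\to0.\tag{18}$$

In particular, $t_1/\sqrt{2\ell}\to1$ in probability.

**LEMMA 6** *Fix $\rho\in(0,1)$ and let $I_\rho=\{t\ge\rho\sqrt\ell:n^\rho\le k(t)\le n^{1-\rho}/\ell\}$. Uniformly on $I_\rho$,*

$$\delta(t)=(2+o_P(1))\,k(t)/t^2,\qquad H(t)=(1+o_P(1))\,k(t)/t.$$

*If $I_\rho$ is nonempty, (11) holds w.h.p. on $[\min I_\rho,t_1]$. For fixed $w>0$, w.h.p. every interval $[t,t+w/t]$ with $t\in I_\rho$ contains a knot.*

*Proof:* Condition on $X_0$ and $y$ in an event of probability tending to one on which (S) applies. Fix $t\in I_\rho$, and note that $t\le\sqrt{2\ell}$ and $p\ge n^\rho$. Put

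$$\eta=n^{-\rho/4}/t,\qquad e_j=\operatorname{sign}(U_j)(|U_j|-t+\eta)_+,\qquad\tilde h=\sum_{j\notin M_0}e_jQx_j.$$

By (S), $\sum_jE|e_j|^i=(1+o(1))\,i!\,k(t)/t^i$ for $i=1,2,4$. By Chebyshev's inequality, except with probability $O(n^{-\rho/2})$,

$$\sum_j|e_j|=(1+o(1))\,k(t)/t,\qquad\sum_je_j^2=(2+o(1))\,k(t)/t^2.\tag{19}$$

Split each redundant $x_j$ into its projection on the span of $X_0$ and $z$, and a remainder $x_j^\perp$. Except with probability $O(1/p)$, all these projections have squared length $O(\ell/n)$. Then

$$|x_j'\tilde h-e_j|\le O(\ell/n)\sum_i|e_i|+\Big|\sum_{i\ne j}e_i\,(x_i^\perp)'x_j^\perp\Big|.$$

The projections determine the $e_i$, and the directions of the $x_i^\perp$ remain independent and uniform. Given also $x_j^\perp$, the last sum is sub-Gaussian with variance parameter $O(\sum_ie_i^2/n)$. By a union bound and (19), the right side is $O(n^{-\rho/2}/t)\le\eta$ for every $j$, except with further probability $O(1/p)$.

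On these events $|U_j-x_j'\tilde h|\le t$, so $z-\tilde h\in tK$ and

$$\delta(t)\le\|\tilde h\|^2\le\sum_je_j^2+\eta\sum_j|e_j|.$$

Conversely, $|U_j-x_j'h(t)|\le t$ implies $\tilde h'h(t)\ge\sum_je_j^2-\eta\sum_j|e_j|$. The Cauchy–Schwarz inequality and (19) now give the formula for $\delta(t)$.

The interval $I_{\rho/2}$ has length $O(\log n/\sqrt\ell)$. Apply the preceding argument, with $\rho/2$ for $\rho$, on a grid of spacing at most $1/(\sqrt\ell\log n)$ having $O(\log^2n)$ points. Monotonicity of $\delta$ makes the formula uniform.

By convexity, $-2H(t)$ lies between the left and right difference quotients of $\delta$ with step $w/t$. Letting $n\to\infty$ and then $w\to0$ gives the formula for $H$. Since $H$ is nonincreasing and $H(t)\sqrt{\ell/n}=O_P(k(t)/\sqrt n)=o_P(\sqrt n)$ on $I_\rho$, Lemma 4(c) gives (11).

These conclusions also hold on $I_{\rho/2}$. If $[t,t+w/t]$ contained no knot, then $N$, and by (11) also $H$, would be affine on it. But the values of $H$ at its left end, midpoint and right end have limiting ratios $1:e^{-w/2}:e^{-w}$, which is impossible for an affine function. ∎

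*Proof of Theorem 3:* Lemma 3 puts $M_0$ on the path. Passing to subsequences, suppose that $\log p/\log n\to\alpha\in[0,\infty]$. There are three cases.

**1. $\alpha<1$.** Only (i) can apply. Here $4\theta^2<2$, so $c^*(\theta,a,s+1)<2$ for small $a$. Theorem 2(i) gives consistency.

**2. $1\le\alpha<2$.** The interval $J=\{t>0:\kappa/2\le t^2\le3\ell/2\}$ lies in $I_\rho$ for small $\rho$. Put

$$\omega=t^2-\kappa/2,\qquad f(\omega)=(1+\omega)e^{-\omega/2},\qquad A=2\sqrt{2/\pi}\,\frac{\sqrt p}{\ell^2},\qquad\Pi=(2-\sqrt2)B\sqrt\ell.$$

By Lemma 6, uniformly on $J$,

$$\Gamma(t)=(2+o_P(1))(1+\omega)\frac{k(t)}{t^2}=(1+o_P(1))\,A\,(\ell/t^2)^{3/2}f(\omega).\tag{20}$$

By (8), $C_0(t)-C_0(t_1)=(1+o_P(1))\Pi$ uniformly for $0\le\omega\le\sqrt\ell$. On all of $J$ this difference is w.h.p. at least a positive constant times $\Pi$. The function $f$ has its unique maximum $2/\sqrt e$ at $\omega=1$, and

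$$\Big\{\frac{Af(1)}\Pi\Big\}^2=(1+o_P(1))\,\frac p{p_n^*}\Big(\frac{\log n}\ell\Big)^5.\tag{21}$$

Under (i) we have $\alpha=1$, and (21) is bounded away from 1 from below. Hence w.h.p. $C(t)>C(t_1)$ for $0\le\omega\le\sqrt\ell$. The same holds on the rest of $J$, where $\Gamma=o_P(\Pi)$. Lemma 3(c) covers smaller $t$. Lemma 5 with $u=\sqrt{3\ell/2}-1$ covers the remaining $t<t_1$, since $\delta(u)=p^{1/4+o_P(1)}$. This proves (i).

Under (ii), (21) is bounded away from 1 from above. Lemma 6 provides a knot with $\omega=1+o_P(1)$. At this knot,

$$C(t)-C(t_1)=\Pi-Af(1)+o_P(A)\le-c_2A\quad\text{w.h.p.}$$

for some constant $c_2>0$. Lemma 3 gives (ii).

For (iii), we locate the selected knot $\hat t$. Between $J$ and $t_1$, (9) and monotonicity of $H$ give $\Gamma=O_P(p^{1/4})=o_P(A)$. Together with (20) and the last display, this bounds $\hat\omega=\hat t^2-\kappa/2$ above by a constant w.h.p. Lemma 3(c) and $f(0)<f(1)$ exclude $\hat\omega<0$. For bounded $\omega\ge0$ we have, uniformly, $C(t)-C(t_1)=\Pi-Af(\omega)+o_P(A)$. Therefore $\hat\omega\to1$ in probability, and

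$$\frac{H(\hat t)^2}{\delta(\hat t)}=(1+o_P(1))\frac{k(\hat t)}2=(1+o_P(1))\frac{\sqrt p}{\sqrt{2\pi e}\,\ell}.\tag{22}$$

For $m\le n'$, the singular values of an $n'\times m$ standard normal matrix lie in $\sqrt{n'}\pm(\sqrt m+u)$ except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001). Since $\sqrt p=o(n)$, a union bound shows that every set of at most $s+\sqrt p/\ell$ columns has Gram matrix $I+o_P(1)$, uniformly in operator norm.

If $|\hat M|<\sqrt p/(5\ell)$, Lemma 4(b) therefore gives

$$H(\hat t)^2\le(1+o_P(1))\|\gamma\|_1^2\le(1+o_P(1))|\hat M|\,\|\gamma\|^2\le(1+o_P(1))|\hat M|\,\delta(\hat t).$$

This contradicts (22), because $\sqrt{2\pi e}<5$.

**3. $\alpha\ge2$.** Only (ii) can apply. Define $t^\circ$ by $k(t^\circ)=n^{2/3}/\sqrt\ell$. Then $(4/3-o(1))\ell\le t^{\circ2}\le2\ell$. Since $\ell=o(\sqrt n)$, the interval $[t^\circ,t^\circ+1/t^\circ]$ lies in $I_{1/20}$ for large $n$. By Lemma 6 it contains a knot $t$ w.h.p., at which

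$$\Gamma(t)\ge(2-\kappa/t^2)\,tH(t)\ge\frac{1-o_P(1)}{2e}\,\frac{n^{2/3}}{\sqrt\ell}.$$

On the other hand, $k(t^\circ+\log n/t^\circ)\le k(t^\circ)/n\to0$. By (18), w.h.p. $0<t_1-t\le\log n/t^\circ$. Then (8) gives

$$C_0(t)-C_0(t_1)=O_P(\sqrt n\log n/\sqrt\ell)=o_P(\Gamma(t)).$$

Thus $C(t)<C(t_1)$ w.h.p., and Lemma 3 gives (ii). ∎
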